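\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Tests}{\mathrm{Tests}}

\title{Adaptive Submodular Maximization:\\ No Efficient Policy Beats Marginal Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm for adaptive submodular maximization knows the prior and the utility function, yet the greedy policy consults only expected marginal gains. We show that in the worst case, a polynomial-time algorithm cannot profit from the rest of this knowledge. For every constraint, we define its \emph{gain-only ratio}: the best approximation factor of a policy that sees nothing but marginal gains. We prove that this ratio is the exact approximation threshold for that constraint when the policy may also run a limited number of tests that have no utility of their own. The hardness holds for explicitly listed priors and transfers to standard constraint classes. For the intersection of $r$ matroids, the best factor is $(1+o(1))/r$. Thus the greedy guarantee of Golovin and Krause is asymptotically optimal, leading constant included, even for partition matroids. For $d$ knapsack constraints the best factor is $(1+o(1))/d$, compared with $1-1/e$ without uncertainty. For path planning on $n$ locations with a succinct prior, it is $\Theta(1/\sqrt n)$.
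\end{abstract}

\noindent\textbf{Keywords:} adaptive submodularity, greedy policies, hardness of approximation

\section{Introduction}

In adaptive combinatorial maximization, a policy selects elements one at a time and learns the hidden state of each one it selects. The states follow a known prior, and the policy is judged by its expected utility. Active learning, sensor placement and influence maximization are standard examples.

Golovin and Krause \cite{GK11} identified \emph{adaptive submodularity} as a condition under which greedy selection is nearly optimal. The greedy policy obtains a factor of $1-1/e$ under a cardinality constraint, and $1/(r+1)$ under $r$ matroid constraints \cite{GK11m}. Later work extended the cardinality guarantee to nearly submodular utilities \cite{FS19} and to average costs \cite{EKM21}. Weitzman and Sabato \cite{WS24} extended it to policies that need not be approximately greedy, and proposed studying how the properties of a policy relate to the approximation it can obtain.

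We ask what an efficient policy can obtain if \emph{no} property is imposed on it. Without uncertainty, greedy selection is often far from the best option. Local search, continuous relaxations and recursive search improve on it for matroid intersections, knapsacks and paths \cite{LSV10,W12,KST09,CP05}. These methods evaluate many solutions before committing to one. An adaptive policy cannot undo a selection, but it knows the prior, so it can simulate possible futures before each step. One might expect this to recover the same improvements.

We show that it does not. Call a policy \emph{gain-only} if it knows the constraint, but neither the prior nor the utility function, and never sees a state. It is told only the expected marginal gains with respect to subsets of the elements it has already selected. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a better worst-case guarantee than the best gain-only policy. This holds for every class of constraints that is closed under adding a separate cardinality constraint. A hardness proof therefore reduces to the analysis of a finite guessing game. Our contributions are:
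\begin{itemize}
\item A parameter of constraints, the gain-only ratio, and a proof that it is an exact approximation threshold for every constraint in the presence of auxiliary tests;
\item A proof that the greedy policy is asymptotically optimal under $r$ matroid constraints;
\item A separation between the adaptive and deterministic problems for degree constraints in graphs, the match-making constraint of \cite{GK11m};
\item An asymptotically optimal policy for $d$ knapsack constraints, with matching hardness;
\item Upper and lower bounds for path planning that match up to a constant factor.
\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

\begin{table}[h]
\footnotesize\centering
\begin{tabular}{llll}
\toprule
Constraint & Guarantee without uncertainty & Adaptive guarantee & Adaptive hardness\\
\midrule
$r$ partition matroids & $2/(r+3)$ \cite{W12} & $1/(r+1)$ \cite{GK11m} & $(1+o(1))/r$\\
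Degree constraints & $1/2$ \cite{FNSW11} & $1/3$ \cite{GK11m} & $1-e^{-2/3}<0.487$\\
$d$ knapsacks & $1-1/e$ \cite{KST09} & $1/(d+O(d^{2/3}))$ & $1/(d-1)$\\
Paths on $n$ locations & $\Omega(1/\log n)$, quasi-poly.\ time \cite{CP05} & $1/(4\sqrt n)$ & $3/\sqrt n$\\
\bottomrule
\end{tabular}
\caption{Entries without a citation are proved here. Arbitrarily small additive constants are omitted.}
\label{tab}
\end{table}

\paragraph{Paper structure.} Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} fixes notation. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:ratio} defines the gain-only ratio and bounds it for three constraints. Section~\ref{sec:apps} derives the results for standard constraint classes, and Section~\ref{sec:conc} concludes. The threshold theorem is proved in Appendix~\ref{app:threshold}, and the two new policies are analyzed in Appendix~\ref{app:alg}.

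\section{Related Work}\label{sec:related}

Golovin and Krause \cite{GK11} proved strong inapproximability for utilities that are \emph{not} adaptive submodular, using elements whose only role is to reveal where the utility lies. We borrow this idea. The obstacle is that such information normally raises some marginal gains, which adaptive submodularity forbids. We overcome it with additive secret sharing, applied once for every subset of elements, as in the scheme of Ito, Saito and Nishizeki \cite{ISN87}.

The known hardness results for our constraints come from the deterministic special case. Feige's bound of $1-1/e$ \cite{F98} applies to all of them. For $r$ partition matroids, Lee, Svensson and Thiery \cite{LST25} rule out a factor of $(12+\epsilon)/r$ for large $r$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. By the guarantee of Ward \cite{W12}, no deterministic instance can bring this constant below $2$.

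With independent states, many deterministic results do carry over. A factor of $1-1/e$ is achievable under a matroid \cite{AN16}, and the adaptivity gap is at most $2$ under any prefix-closed constraint \cite{BSZ19}. Adaptive path planning has guarantees under additional assumptions on the utility \cite{LHL15}, or for covering objectives with an explicit prior \cite{GNR17,TGN23}.

Gain-only policies resemble priority algorithms \cite{BNR03}, which formalize irrevocable greedy decisions. Limits of particular greedy rules have also been studied, for example in \cite{BFFG18}. Our theorem turns a limit on all gain-only policies into a limit on all efficient algorithms. In this respect it follows the approach of Raghavendra \cite{R08} and Vondr\'ak \cite{V13}, who convert finite gap examples into general hardness results.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notation}

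Let $V$ be a finite set of elements and $Y$ a finite set of states. A \emph{realization} is a map $\phi:V\to Y$. A \emph{partial realization} $\psi$ is such a map on a subset $\dom(\psi)\subseteq V$, and $\phi\sim\psi$ means that $\phi$ extends $\psi$. The restriction of $\phi$ to $S$ is $\phi|_S$.

An \emph{instance} $J=(p,f)$ consists of a prior $p$ over realizations and a utility $f(A,\phi)\ge0$, defined for $A\subseteq V$, with $f(\emptyset,\phi)=0$. All probabilities and utilities are rational. We consider only partial realizations of positive probability. The \emph{gain} of $v$ given $\psi$ is
\[
\Delta(v\mid\psi):=\E\big[f(\dom(\psi)\cup\{v\},\phi)-f(\dom(\psi),\phi)\mid\phi\sim\psi\big].
\]
We call $\Delta(\cdot\mid\psi)\in\mathbb Q^V$ the \emph{gain vector} at $\psi$.

A \emph{constraint} is a nonempty family $\cI\subseteq2^V$ that is closed under taking subsets. A \emph{policy} $\pi$ chooses the next element, or stops, based on its past selections and observations. It may be randomized. The set it selects under $\phi$ is $E(\pi,\phi)$, and $\pi$ is \emph{feasible} if this set is always in $\cI$. Let $\val(\pi,J):=\E[f(E(\pi,\phi),\phi)]$, and let $\OPT(J)$ be its maximum over feasible policies.

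An instance is \emph{explicit} if the realizations of positive probability are listed in the input with their probabilities, and $f$ can be evaluated in polynomial time. All gains and posteriors can then be computed exactly in polynomial time. An \emph{$\alpha$-approximation} is an algorithm that computes, in polynomial time, each step of a feasible policy of value at least $\alpha\OPT$.

\subsection{Properties of utility functions and constraints}

A utility is \emph{adaptive monotone} if all gains are non-negative. It is \emph{adaptive submodular} if $\Delta(v\mid\psi)\ge\Delta(v\mid\psi')$ whenever $\psi\subseteq\psi'$ and $v\notin\dom(\psi')$. We call an instance \emph{admissible} if it has both properties. In particular, a coverage function with a single realization is admissible.

In an admissible instance, selecting further elements never lowers the expected utility. In addition, for every policy $\pi$ and every $\psi$,
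\begin{equation}\label{eq:basic}
\E\big[f(\dom(\psi)\cup E(\pi,\phi),\phi)-f(\dom(\psi),\phi)\mid\phi\sim\psi\big]
\le\sum_{v\in V}\P[v\in E(\pi,\phi)\mid\phi\sim\psi]\,\Delta(v\mid\psi).
\end{equation}
This standard inequality \cite{GK11,FS19} follows by adding the elements in the order in which $\pi$ selects them. Each new element $v$ contributes $\Delta(v\mid\psi')$ in conditional expectation, for some $\psi'\supseteq\psi$.

A \emph{partition matroid} splits the elements into parts and bounds the number selected from each part. A \emph{knapsack} assigns sizes in $[0,1]$ and requires a total size of at most $1$. Under \emph{degree constraints}, the elements are the edges of a multigraph, and each vertex bounds the number of selected edges incident to it. For a set $W$ disjoint from $V$ and an integer $k\ge1$, let
\[
\cI\oplus(W,k):=\{A\subseteq V\cup W:\ A\cap V\in\cI,\ |A\cap W|\le k\}.
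\]

\subsection{Previous approximation guarantees}

Our proofs use three published results.
\begin{enumerate}
\item \emph{Greedy guarantee} \cite[Theorem 7]{GK11m}. For admissible instances under the intersection of $r$ matroids, the greedy policy has value at least $\OPT/(r+1)$.
\item \emph{Hardness of maximum coverage} \cite{F98}. Given a family $W$ of subsets of a finite set $U$ and an integer $k$, it is NP-hard to distinguish the case in which some $k$ members cover $U$ from the case in which any $k$ members cover at most $2|U|/3$ points.
\item \emph{Orienteering} \cite{BCK07}. Given a finite metric with a root, non-negative prizes on its points and a length budget, one can find in polynomial time a walk from the root, within the budget, that collects at least a quarter of the best possible prize.
\end{enumerate}

\section{Main results}\label{sec:main}

The gain-only ratio $\rho(\cI)\in[0,1]$, defined in Section~\ref{sec:ratio}, is the best worst-case factor of a gain-only policy under $\cI$. Its definition does not refer to computation.

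Fix a constraint $\cI$ on $V$. An input to the problem $\Tests(\cI)$ is an explicit admissible instance on $V\cup W$ with the constraint $\cI\oplus(W,k)$, such that $f(A,\phi)=f(A\cap V,\phi)$ for all $A$ and $\phi$. The members of $W$, which we call \emph{tests}, provide information but no utility.

\begin{theorem}\label{thm:main}
For every constraint $\cI$, the approximation threshold of $\Tests(\cI)$ is exactly $\rho(\cI)$:
\begin{enumerate}
\item[(a)] There is a deterministic $\rho(\cI)$-approximation.
\item[(b)] For every $\alpha\in(\rho(\cI),1]$ there are constants $Q,\zeta>0$ such that it is NP-hard to distinguish $\OPT\ge Q$ from $\OPT\le\alpha Q-\zeta$. The utilities in the hard instances are bounded by a constant.
\end{enumerate}
\end{theorem}

The value of a deterministic algorithm on an explicit instance can be computed by running it on every realization. The value of a randomized algorithm can be estimated by sampling. Hence (b) rules out a deterministic $\alpha$-approximation unless $\mathrm P=\mathr{NP}$, and a randomized one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This gives the following.

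\begin{corollary}\label{cor}
Let $\mathcal C$ be a class of constraints that contains $\cI\oplus(W,k)$ for all $W,k$ whenever it contains $\cI$. Suppose that $\mathrm P\ne\mathrm{NP}$ and that explicit admissible instances with constraints in $\mathcal C$ have a deterministic $\alpha$-approximation. Then $\rho(\cI)\ge\alpha$ for every $\cI\in\mathcal C$.
\end{corollary}

Matroids, intersections of $r$ matroids and degree constraints are such classes. The next three theorems concern explicit admissible instances. Their hardness statements hold even if $f(\cdot,\phi)$ is a weighted coverage function for every $\phi$.

\begin{theorem}\label{thm:matroids}
There is a sequence $\epsilon_r\to0$ such that for every sufficiently large $r$, it is NP-hard to approximate $\OPT$ within $(1+\epsilon_r)/r$ under the intersection of $r$ partition matroids.
\end{theorem}

Thus the greedy policy is asymptotically optimal. The factor of two that local search gains in the deterministic problem cannot be retained. A separation already appears for degree constraints, where the deterministic problem has a $(1/2-\epsilon)$-approximation \cite{FNSW11}.

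\begin{theorem}\label{thm:matching}
For every $\epsilon>0$, it is NP-hard to approximate $\OPT$ within $1-e^{-2/3}+\epsilon$ under degree constraints.
\end{theorem}

\begin{theorem}\label{thm:knapsack}
Under $d\ge3$ knapsack constraints, there is a polynomial-time gain-only policy with factor $1/(d+O(d^{2/3}))$. For every $\epsilon>0$, it is NP-hard to approximate $\OPT$ within $1/(d-1)+\epsilon$.
\end{theorem}

In the \emph{path planning} problem, $n$ elements are placed in a metric space, possibly with several at one point. The policy walks from a root, may select the elements it visits, and has a bound on the total distance. Here we allow a \emph{succinct} prior: its support may be exponential, but gains can be computed and posteriors can be sampled in polynomial time.

\begin{theorem}\label{thm:paths}
Path planning with admissible succinct instances has a $1/(4\sqrt n)$-approximation. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm is a $3/\sqrt n$-approximation for all large $n$.
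\end{theorem}

\section{The Gain-Only Ratio}\label{sec:ratio}

Suppose that $v_1,\dots,v_t$ have been selected under the realization $\phi$. The \emph{view} at this time consists of the sequence $(v_1,\dots,v_t)$ and the gain vectors $\Delta(\cdot\mid\phi|_T)$ for all $T\subseteq\{v_1,\dots,v_t\}$.

\begin{definition}[gain-only ratio]
A \emph{gain-only policy} for $\cI$ maps each view to a distribution over feasible next elements and stopping. The same map is used for all instances. The \emph{gain-only ratio} $\rho(\cI)$ is the supremum of all $\alpha\in[0,1]$ such that some gain-only policy $\sigma$ has $\val(\sigma,J)\ge\alpha\OPT(J)$ for every admissible instance $J$ on $V$.
\end{definition}

To show that $\rho(\cI)\le\alpha$, it suffices to give a random admissible instance $J$ such that $\E\,\OPT(J)>0$ and $\E\,\val(\sigma,J)\le\alpha\,\E\,\OPT(J)$ for every gain-only $\sigma$. The following converse is the first step in the proof of Theorem~\ref{thm:main}.

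\begin{lemma}\label{lem:minimax}
Let $\alpha\in(\rho(\cI),1]$. There are admissible instances $J_1,\dots,J_N$ with a common gain vector at $\emptyset$, a rational distribution $\lambda$ on $[N]$, and $\zeta>0$, such that every gain-only policy $\sigma$ satisfies
\[
\sum_i\lambda_i\val(\sigma,J_i)\le\alpha\sum_i\lambda_i\OPT(J_i)-2\zeta .
\]
\end{lemma}

\begin{proof}
The gain-only policies form a product of simplices, one for each view, and this product is compact. A given instance $J$ produces only finitely many views, so $\val(\cdot,J)$ is continuous. Since $\alpha>\rho(\cI)$, the open sets $\{\sigma:\val(\sigma,J)<\alpha\OPT(J)\}$ cover all gain-only policies. Choose instances $J_1,\dots,J_N$ that give a finite subcover.

Consider the finite zero-sum game in which one player chooses a deterministic policy $\sigma$ on the views of these instances, the other chooses $i$, and the payoff is $\val(\sigma,J_i)-\alpha\OPT(J_i)$. A view determines all earlier views and selections. A mixed strategy can therefore be implemented by a gain-only policy, which draws each action from its conditional distribution given the earlier ones. Hence the game has a negative value. By the minimax theorem, some distribution $\lambda$ makes the expected payoff negative for every deterministic policy. These are finitely many strict inequalities, so $\lambda$ can be taken rational.

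Finally, group the instances by their gain vector at $\emptyset$. Different groups have disjoint sets of views, so the maximal expected payoff is the sum of the maxima over the groups. One of these maxima is negative. Keep only that group and renormalize $\lambda$.
\end{proof}

Appendix~\ref{app:threshold} turns this random instance into a single instance with a known prior. Its states reveal the view and nothing else, unless the policy learns a secret by solving a maximum coverage problem. The secret tells the policy which elements will \emph{remain} useful. It changes no current gain, because the current gains were already known exactly. Adaptive submodularity is therefore preserved.

We now bound the ratio for three constraints. Each bound uses a random coverage function with a single realization, so we may assume that the gain-only policy is deterministic.

\begin{lemma}\label{lem:knapsack}
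For all integers $D\ge2$ and $K\ge1$, some intersection $\cI$ of $D$ knapsacks has $\rho(\cI)\le1/D+1/K$.
\end{lemma}

\begin{proof}
Let $V=[K]\times[D]$, and call $\{c\}\times[D]$ \emph{class $c$}. Let $\delta_c=(2D)^{-c}$. The element $(c,j)$ has size $1-(D-1)\delta_c$ in knapsack $j$ and size $\delta_c$ in every other knapsack. Each class fills every knapsack exactly. If $c<c'$, then in knapsack $j'$ the elements $(c,j)$ and $(c',j')$ have total size at least $\delta_c+1-(D-1)\delta_{c'}>1$. Thus a set is feasible exactly when it lies within one class.

Choose a class $c^*$ uniformly. Each of its elements covers a point of its own, and all other elements cover one common point. Then $\OPT=D$. All initial gains equal $1$, so the first selection is independent of $c^*$, and it fixes the class. The expected value is at most $1+D/K$.
\end{proof}

For matroids we use the lines of an affine plane, a classical source of examples for hypergraph matching \cite{F81}. On its own, the plane gives only about $2/r$. The policy guesses the right parallel class with probability about $1/r$, and then collects about $r$. To remove this second contribution, we spend $o(r)$ matroids on penalizing a policy that has guessed correctly.

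\begin{lemma}\label{lem:matroids}
For every large $r$ there is an intersection $\cI$ of $r$ partition matroids such that $\rho(\cI)\le(1+o(1))/r$.
\end{lemma}

\begin{proof}
Let $q$ be the largest prime not exceeding $r-\sqrt r$. By the prime number theorem, $q=(1-o(1))r$. Let $j=r-q\ge\sqrt r$, $m=\lceil qr^{-1/4}\rceil$ and $M=q^3$. For large $r$ we have $2\le m\le q$.

\emph{The constraint.} An element is a tuple $(a,b,z,s)$, with a \emph{slope} $a\in\F_q$, and with $b\in\F_q$, $z\in\F_q^j$ and $s\in[M]^m$. For each $x\in\F_q$, one matroid partitions the elements by the value of $ax+b$. For each $h\in[j]$, one matroid partitions them by $z_h$. At most one element may be selected from each part. Two lines with different slopes meet, so all elements of a feasible set have the same slope. A feasible set has at most $q$ elements.

\emph{The utility.} Choose $a^*\in\F_q$, $s^*\in[M]^m$ and permutations $\tau_1,\dots,\tau_j$ of $\F_q$, uniformly and independently. The set
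\[
O=\{(a^*,b,(\tau_1(b),\dots,\tau_j(b)),s^*):b\in\F_q\}
\]
is feasible. Each element of $O$ covers a point of its own and has \emph{level} $m+1$. Every other element has a level $\ell\in[m]$ and covers only the point $\ell$. Its level is $1$ if $a\ne a^*$. Otherwise, its level is the first index at which $s$ differs from $s^*$, or $m$ if $s=s^*$. The utility is the number of covered points, so $\OPT=q$.

\emph{What the policy learns.} For $t<m$, say that the run is in \emph{stage $t$} if the covered points are exactly $1,\dots,t$. In this stage, the gain vectors in the view are determined by the sets of elements of levels $1,\dots,t$. These sets depend only on $a^*$ and $s^*_1,\dots,s^*_t$. The stage ends when an element of level above $t$ is selected. Call this selection \emph{lucky} if $s_{t+1}=s^*_{t+1}$. If it is not lucky, then its level is exactly $t+1$.

Given that the earlier stages ended without luck, $s^*_{t+1}$ is uniform and independent of the element that ends stage $t$. Hence a lucky selection occurs with probability at most $m/M$. Moreover, the run up to and including the first lucky selection, or the selection that ends stage $m-1$, is independent of the permutations.

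\emph{The value.} Lucky runs contribute at most $qm/M$ to the expected value. If the first slope differs from $a^*$, then all selected elements have level $1$ and the value is $1$. All initial gains are equal, so the first slope is $a^*$ with probability at most $1/q$.

Consider a run with first slope $a^*$ and no lucky selection. If it does not complete stage $m-1$, then its value is below $m$. If it does, then by that time it has selected at least $m$ elements, which use at least $m$ values of $z_h$ for each $h$. An element of $O$ remains feasible only if $\tau_h(b)$ avoids these values for every $h$. This has conditional probability at most $(1-m/q)^j$. The conditional expected value is therefore at most $m+q(1-m/q)^j$. In total, the expected value is at most
\[
\frac{qm}{M}+1+\frac mq+\Big(1-\frac mq\Big)^j\le 1+\frac2q+r^{-1/4}+e^{-r^{1/4}}=1+o(1).
\]
Dividing by $\OPT=q$ proves the claim.
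\end{proof}

The last construction uses a product universe, as in the partition systems of \cite{F98}.

\begin{lemma}\label{lem:matching}
For every $\epsilon>0$ there is a multigraph whose matchings form a constraint $\cI$ with $\rho(\cI)\le1-e^{-2/3}+\epsilon$.
\end{lemma}

\begin{proof}
Take $g$ disjoint copies of $K_4$, and replace each edge by $M^2$ parallel edges indexed by $s\in[M]^2$. Independently in each copy, choose uniformly one of the three perfect matchings of $K_4$ and a string $s^*\in[M]^2$. An edge has level $1$ if it is not parallel to an edge of the chosen matching, or if $s_1\ne s^*_1$. Otherwise it has level $2$ if $s_2\ne s^*_2$, and level $3$ if $s=s^*$.

Let $n=2g$. The utility is the covered fraction of the universe $[n]^{n+1}$, whose coordinates are named $0$ and $(c,\ell)\in[g]\times[2]$. An edge of level $\ell\le2$ in copy $c$ covers $\{\omega:\omega_{c,\ell}=1\}$. The $n$ edges of level $3$ cover the $n$ sets $\{\omega:\omega_0=i\}$, one each. They form a matching, so $\OPT=1$.

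Suppose that the selected edges have levels at most $2$ and give $t$ distinct sets. Their utility is $1-(1-1/n)^t$. An edge has gain $0$ if its set is among these $t$, and gain $\frac1n(1-1/n)^t$ otherwise. So the view reveals only which edges cover the same set as a selected edge.

Call a selection lucky if it is the first in its copy and has $s_1=s_1^*$, or if it is the second and has $s_2=s_2^*$. Before the first lucky selection, the view is independent of all random choices in untouched copies. It is also independent of $s_2^*$ in every copy with one selected edge. Hence a lucky selection occurs with probability at most $2g/M$.

Before any lucky selection, the first edge in a copy has level $1$ and the second has level at most $2$. The two edges are disjoint, so they lie in the same perfect matching of $K_4$. The second can thus have level $2$ only if the first is parallel to an edge of the chosen matching, which has probability $1/3$. The expected number of distinct sets obtained before any lucky selection is therefore at most $4g/3=2n/3$. By concavity, the expected utility is at most $1-(1-1/n)^{2n/3}+2g/M$. Take $g$ large, and then $M$ large.
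\end{proof}

\section{Applications to standard constraints}\label{sec:apps}

\begin{proof}[Proof of Theorems \ref{thm:matroids}, \ref{thm:matching} and \ref{thm:knapsack}]
We apply Theorem~\ref{thm:main}(b) and check that $\cI\oplus(W,k)$ is of the required type. For the constraint of Lemma~\ref{lem:matroids}, add $W$ to each matroid as a new part of capacity $k$. For Lemma~\ref{lem:matching}, let $W$ be the edges of a new star whose center has degree bound $k$. For Lemma~\ref{lem:knapsack}, take $D=d-1$ and add one knapsack, in which tests have size $1/k$ and all other elements have size $0$. Tests have size $0$ in the first $D$ knapsacks.

The random instances in these three lemmas already satisfy the conclusion of Lemma~\ref{lem:minimax} for every $\alpha$ above the stated bounds. Applying the reduction of Appendix~\ref{app:threshold} directly to them gives a coverage function in every realization. The policy of Theorem~\ref{thm:knapsack} is given in Appendix~\ref{app:alg}.
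\end{proof}

Theorem~\ref{thm:main} keeps $\cI$ fixed, so it gives constant factors. A factor that depends on $n$ requires a direct version of the reduction.

\begin{proof}[Proof of Theorem \ref{thm:paths}]
The approximation is given in Appendix~\ref{app:alg}. For the hardness, let $H$ be a graph on $m$ vertices with distinct vertices $s,t$. It is NP-hard to decide whether $H$ has a Hamiltonian path from $s$ to $t$.

Place one element at each vertex of $H$. Adjacent vertices are at distance $1$ and other pairs at distance $2$. Attach $m$ \emph{clusters} to $t$, each by an edge of length $m$, and use shortest-path distances. Each cluster holds $m$ elements at one point, so $n=m+m^2\le2m^2$. The root is $s$ and the budget is $2m-1$. A feasible walk that enters a cluster cannot reach any other point afterwards. Some feasible walk visits all of $H$ and then a cluster if and only if the Hamiltonian path exists.

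The vertices of $H$ have independent uniform states in $\mathbb Z_m$. Their sum is the index of the \emph{good} cluster. The state of a cluster element says whether its cluster is good. The utility is the number of elements selected from the good cluster, plus the number of other clusters from which something was selected. Vertices of $H$ always have gain $0$. An unselected cluster element has gain $0$ if another element of its cluster has been selected and the cluster is not good. Otherwise its gain is $1$. Thus the instance is admissible and succinct.

If the Hamiltonian path exists, then $\OPT=m$. On the other hand, the states of fewer than $m$ vertices are independent of their sum. Hence any policy enters the good cluster without first observing all of $H$ with probability at most $1/m$. Its value is at most $2+m\xi$, where $\xi$ is the probability that it follows a Hamiltonian path from $s$ to $t$. If such a path exists, a $3/\sqrt n$-approximation has value at least $3/\sqrt2>2.1$, so $\xi\ge1/(10m)$. Simulating it $O(m)$ times finds the path with probability at least $1/2$.
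\end{proof}

\section{Conclusion}\label{sec:conc}

In the worst case, an efficient policy for adaptive submodular maximization can do no better than one that sees only marginal gains. This determines the best factor asymptotically for matroid intersections and for multiple knapsacks, and up to a constant for path planning. In each case, an improvement that is available without uncertainty is lost once the states are correlated. Better guarantees require assumptions on the prior or the utility beyond adaptive submodularity.

We have not determined the exact threshold for any fixed number of matroids, including one. We also do not know whether an optimal gain-only policy can be found efficiently when the constraint is part of the input.

\appendix

\section{Proving the threshold theorem}\label{app:threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The algorithm computes the best policy that selects no tests. The number of partial realizations with domain in $V$ is at most $2^{|V|}$ times the size of the support. Since $V$ is fixed, dynamic programming finds this policy in polynomial time.

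Let $\omega$ denote the states of all the tests, and let $J_\omega$ be the instance on $V$ obtained by conditioning on $\omega$. It is admissible. For each $\omega$, any feasible policy induces a feasible policy for $J_\omega$, so $\OPT\le\E\,\OPT(J_\omega)$.

Let $v\in V$ and $\dom(\psi)\subseteq V$. By adaptive submodularity, $\Delta(v\mid\psi\cup\omega)\le\Delta(v\mid\psi)$. Since tests have no utility, averaging the left side over $\omega$, given $\psi$, yields the right side. Hence equality holds for every $\omega$ of positive conditional probability. It follows that any gain-only policy for $\cI$ can be run on $J_\omega$ without knowing $\omega$. For every $\epsilon>0$, some policy without tests therefore has value at least $(\rho(\cI)-\epsilon)\,\E\,\OPT(J_\omega)$. The best such policy has value at least $\rho(\cI)\OPT$.
\end{proof}

For part (b), take $J_i=(p_i,f_i)$, $\lambda$ and $\zeta$ from Lemma~\ref{lem:minimax}, and let $Q=\sum_i\lambda_i\OPT(J_i)$. The inequality in that lemma implies $Q>0$. Write $\Delta_i$ for the gains in $J_i$. We may assume that all $J_i$ use the same state set $Y$. Let $\Gamma$ be the finite set of gain vectors that occur in them, and let $\Theta=[N]\times Y^V$. Identify each of $Y$, $\Gamma$ and $\Theta$ with a cyclic group of the same size. Sums of their members refer to these groups. Let $f_{\max}$ bound all the $f_i$, and fix $R\ge1$ such that $(2/3)^Rf_{\max}\le\zeta$. All of these objects are constants.

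Let $(U,W,k)$ be an input to maximum coverage. We may assume that $W$ covers $U$. Draw the following variables, with fresh randomness at each step.
\begin{enumerate}
\item An index $i\sim\lambda$ and a realization $\phi\sim p_i$.
\item A uniform \emph{pad} $\kappa\in Y^V$.
\item For each nonempty $T\subseteq V$, values $(h_{T,v})_{v\in T}$ in $\Gamma$, uniform subject to having sum $\Delta_i(\cdot\mid\phi|_T)$.
\item \emph{Shares} $y_1,\dots,y_R\in\Theta$, uniform subject to having sum $(i,\kappa)$.
\item Independent uniform points $z_1,\dots,z_R\in U$.
\end{enumerate}
Define an instance $J'$ on $V\cup W$ as follows. The state of $v\in V$ is
\[
\big(\phi(v)+\kappa(v),\ (h_{T,v})_{T\ni v}\big).
\]
The state of a test $B\in W$ is $\{(b,y_b):z_b\in B\}$. The utility of a set $A$ is $f_i(A\cap V,\phi)$. All the states together determine $(i,\kappa)$, and hence $\phi$, so this utility is a function of the realization. There are $O(|U|^R)$ outcomes. Thus $J'$ is explicit and can be constructed in polynomial time.

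\begin{lemma}\label{lem:adm}
The instance $J'$ is admissible.
\end{lemma}

\begin{proof}
Write $\Delta'$ for the gains in $J'$. Tests have gain zero. Fix $v\in V$ and a partial realization $\psi$ of $J'$, and let $S=\dom(\psi)\cap V$. We claim that
\begin{equation}\label{eq:gain}
\Delta'(v\mid\psi)=\Delta_i(v\mid\phi|_S)\quad\text{for every outcome consistent with }\psi .
\end{equation}
Let $Z$ consist of $i$, $\phi|_S$, $\kappa$, all $y_b$ and $z_b$, and all $h_{T,u}$ with $u\in S$. Condition on $(i,\phi)$. For $T\subseteq S$, the distribution of $(h_{T,u})_{u\in T}$ depends only on $(i,\phi|_S)$. For $T\not\subseteq S$, the values $(h_{T,u})_{u\in T\cap S}$ are independent and uniform. The distribution of the pad, the shares and the points depends only on $i$. Therefore, given $Z$, the realization $\phi$ follows $p_i$ conditioned on $\phi|_S$, and the expected marginal utility of $v$ is $\Delta_i(v\mid\phi|_S)$.

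The states of $\dom(\psi)$ are a function of $Z$. In turn, they determine $\Delta_i(\cdot\mid\phi|_S)$: it equals $\sum_{u\in S}h_{S,u}$ if $S\ne\emptyset$, and it is the common initial gain vector otherwise. Averaging over $Z$ given $\psi$ proves \eqref{eq:gain}.

Adaptive monotonicity follows at once. For $\psi\subseteq\psi'$, choose an outcome consistent with $\psi'$ and apply \eqref{eq:gain} to both. Adaptive submodularity of $J_i$ gives $\Delta'(v\mid\psi)\ge\Delta'(v\mid\psi')$.
\end{proof}

Say that share $b$ is \emph{found} once a test containing $z_b$ has been selected.

\begin{lemma}\label{lem:sound}
If any $k$ members of $W$ cover at most $2|U|/3$ points, then $\OPT(J')\le\alpha Q-\zeta$.
\end{lemma}

\begin{proof}
Let $\pi$ be a deterministic optimal policy for $J'$. We construct a gain-only policy $\sigma$ for $\cI$. It draws $z_1,\dots,z_R$ itself and simulates $\pi$.
\begin{itemize}
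\item Suppose that $\pi$ selects a test. If all $R$ shares would now be found, $\sigma$ stops. Otherwise, it draws a fresh uniform value for each newly found share and reports the state of the test.
\item Suppose that $\pi$ selects $v\in V$. Then $\sigma$ selects $v$ too. Let $S$ be its selected set, including $v$. It reports a fresh uniform member of $Y$ as the first component of the state. For $T\ni v$ with $T\not\subseteq S$, it reports a fresh uniform $h_{T,v}$. For $T\ni v$ with $T\subseteq S$, it reports the value that makes $\sum_{u\in T}h_{T,u}$ equal to $\Delta_i(\cdot\mid\phi|_T)$, a vector that is part of its view.
\end{itemize}
This is a mixture of deterministic gain-only policies, so Lemma~\ref{lem:minimax} applies to it.

Condition on $(i,\phi,z_1,\dots,z_R)$. In $J'$, the values $\phi(v)+\kappa(v)$ are then independent and uniform. Any $R-1$ of the shares are uniform, and independent of each other and of these values. The tuples $(h_{T,v})_{v\in T}$ are independent of all of the above and of each other, and each is uniform subject to its sum. Consequently, every sequence of observations in which some share is missing has the same probability in $J'$ as in the simulation. We can therefore couple the two runs so that they agree until all shares are found. If $\xi$ is the probability that this happens, then
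\[
\val(\pi,J')\le\sum_i\lambda_i\val(\sigma,J_i)+\xi f_{\max}\le\alpha Q-2\zeta+\xi f_{\max}.
\]

It remains to show that $\xi\le(2/3)^R$. Let $u=|U|$. At any time in the run of $\pi$, let $c\le2u/3$ be the number of points covered by the selected tests, and let $w$ be the number of missing shares. Given the observations, the points $z_b$ of the missing shares are independent and uniform over the $u-c$ uncovered points. Consider
\[
X=\Big(\frac{2u/3-c}{u-c}\Big)^{w},
\]
with $0^0=1$. Selecting an element of $V$ does not change $X$. If a test raises $c$ to $c'$, then the $w$ factors of $X$ change independently, and each has the new expectation
\[
\frac{c'-c}{u-c}\cdot1+\frac{u-c'}{u-c}\cdot\frac{2u/3-c'}{u-c'}=\frac{2u/3-c}{u-c}.
\]
Thus $X$ is a non-negative martingale. It starts at $(2/3)^R$ and equals $1$ once all shares are found. Hence $\xi\le(2/3)^R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
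By Lemma~\ref{lem:adm}, $J'$ is a valid input to $\Tests(\cI)$. If some $k$ members of $W$ cover $U$, a policy can select them, find all shares and recover $(i,\kappa)$. It can then decode $\phi(v)$ for each element it selects, and so run an optimal policy for $J_i$. Hence $\OPT(J')\ge Q$. Lemma~\ref{lem:sound} handles the other case.
\end{proof}

\section{Proofs for Section \ref{sec:apps}}\label{app:alg}

In both proofs, $O$ is the random set selected by a deterministic optimal policy $\pi^*$, and $\Delta_0$ is the largest gain at $\emptyset$ of an element that can be feasibly selected.

\begin{proof}[Proof of the guarantee in Theorem \ref{thm:knapsack}]
Let $a(v)\in[0,1]^d$ be the size vector of $v$. Call $v$ \emph{small} if all its sizes are at most $1/2$. A feasible set has at most $d$ elements that are not small. Let $\mathcal P$ be the polytope of vectors $x\in[0,1]^V$ that are supported on small elements and satisfy $\sum_vx_va(v)\le\mathbf 1$. Let $n=|V|$, $\tau=1/(2\lceil d^{2/3}\rceil)$ and $\eta=2d\tau^2\le d^{-1/3}/2$.

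The following procedure is an adaptive analogue of continuous greedy \cite{CCPV11} and random greedy \cite{BFNS14}. It runs for $n$ rounds. Let $S_t$ and $\psi_t$ be the selected set and the observations after $t$ rounds. In round $t+1$, compute
\[
L_t=\max_{x\in\mathcal P}\sum_vx_v\Delta(v\mid\psi_t),
\]
with a maximizer $x$ that vanishes on $S_t$. Draw at most one element, choosing $v$ with probability $\tau x_v/n$. Select it if it fits. If it does not fit, \emph{halt}. Let $G$ be the value of this procedure, and let $I_t$ indicate that it has not halted in the first $t$ rounds.

\emph{Halting is unlikely.} Consider any rule for choosing $x\in\mathcal P$ from the past draws, even one that allows an element to be drawn and counted again. Fix a knapsack. Let $Z_t\in[0,1/2]$ be the size drawn in round $t$, with $Z_t=0$ if nothing is drawn. The conditional expectation of $Z_t$ is at most $\tau/n$, so $\E\sum_{s<t}Z_sZ_t\le\tau^2/2$. If $\Sigma=\sum_tZ_t>1$, then $\sum_{s<t}Z_sZ_t\ge(\Sigma^2-\Sigma/2)/2>1/4$. By Markov's inequality and a union bound over the knapsacks, the probability of halting is at most $\eta$.

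\emph{Halting loses little of the optimum.} We show that
\begin{equation}\label{eq:survive}
\E[I_t\,f(O\cup S_t,\phi)]\ge(1-\eta)\OPT .
\end{equation}
If $I_t=0$, let $s_t=0$. Otherwise, let $s_t$ be the minimum, over all rules as above, of the probability of completing the remaining $n-t$ rounds from the current loads without halting. Then $s_0\ge1-\eta$ and $s_t\le I_t$. Also, the expectation of $s_{t+1}$ over the draw in round $t+1$ is at least $s_t$.

Let $X_t\ge0$ be the expectation of $f(O\cup S_t,\phi)$ given the first $t$ rounds and all observations of $\pi^*$. The draw in round $t+1$ uses fresh randomness, and it determines $s_{t+1}$ before the new state is observed. Given also this draw, the expectation of $X_{t+1}$ is at least $X_t$, by adaptive monotonicity. Hence
\[
\E[s_{t+1}X_{t+1}]\ge\E[s_{t+1}X_t]\ge\E[s_tX_t].
\]
It follows that $\E[I_tX_t]\ge\E[s_tX_t]\ge s_0\OPT$, which gives \eqref{eq:survive}.

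\emph{The value.} The vector $(\P[v\in O\mid\phi\sim\psi_t])_v$, restricted to small elements, lies in $\mathcal P$. By \eqref{eq:basic}, given the first $t$ rounds, the expectation of $f(O\cup S_t,\phi)-f(S_t,\phi)$ is at most $L_t+d\Delta_0$. Since $\E[I_tf(S_t,\phi)]\le G$, inequality \eqref{eq:survive} yields
\[
\E[I_tL_t]\ge(1-\eta)\OPT-d\Delta_0-G .
\]
The expected gain of the element drawn in round $t+1$ is $(\tau/n)\E[I_tL_t]$. Every drawn element is selected, except one that causes a halt. Such an element exists with probability at most $\eta$ and has gain at most $\Delta_0$. Summing over the rounds gives $G+\eta\Delta_0\ge\tau\big((1-\eta)\OPT-d\Delta_0-G\big)$, that is,
\[
(1-\eta)\OPT\le(d+\eta/\tau)\,\Delta_0+(1+1/\tau)\,G .
\]
The final policy either selects the best single element or runs the procedure, with probabilities proportional to these two coefficients. Its factor is at least
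\[
\frac{1-\eta}{d+\eta/\tau+1+1/\tau}=\frac1{d+O(d^{2/3})}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the guarantee in Theorem \ref{thm:paths}]
Let $F(A)=\E f(A,\phi)$. We have $F(A\cup\{v\})-F(A)=\E\,\Delta(v\mid\phi|_A)$, so $F$ is monotone and submodular, and hence subadditive.

Start with all elements unmarked. Run the orienteering algorithm with a unit prize for each unmarked element. If the resulting walk visits at least $\sqrt n/2$ unmarked elements, keep it, mark its elements and repeat. Otherwise stop. This produces feasible walks with element sets $A_1,\dots,A_\ell$, where $\ell\le2\sqrt n$. At the end, every feasible walk visits fewer than $2\sqrt n$ unmarked elements.

Let $A=\bigcup_iA_i$. By adaptive monotonicity, and by \eqref{eq:basic} applied to $\phi|_A$,
\[
\OPT\le\E f(A\cup O,\phi)\le F(A)+2\sqrt n\,\Delta_0\le\sum_{i=1}^\ell F(A_i)+2\sqrt n\,\Delta_0 .
\]
With probability $1/2$, select the best single element. Otherwise, follow a uniformly random kept walk, if there is one, and select all its elements. The value of this policy is at least $\Delta_0/2+\sum_iF(A_i)/(4\sqrt n)\ge\OPT/(4\sqrt n)$.
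\end{proof}

\end{document}
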